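\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\cF}{\mathcal F}

\title{Low-degree lower bounds for clustering down to logarithmic dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the dimension $d$ can be before the clustering of a mixture with $K$ groups ceases to exhibit a statistical-computational gap. For Bernoulli and Gaussian mixtures with random binary centers, the answer is $d\asymp\log K$. Take the squared separation to be a large multiple of $\log K$, which is the optimal order. If $d=O(\log K)$, then $O(K\log K)$ observations suffice in polynomial time. We prove that, as soon as $d/\log K\to\infty$, however slowly, low-degree polynomials need $K^{3-o(1)}$ observations. The earlier cubic lower bound requires $d\geq e^{\sqrt{\log K}}$, and the earlier bound for Bernoulli mixtures is $K^2d^{3/2}$. More generally, at separation $\Delta$, polynomials of degree $\ell\log K$ and sums of arbitrary functions of $\ell$ observations need $K^{\alpha-o(1)}$ observations, where
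\[
\alpha=1+\frac{2\log(d/\Delta^2)}{\log(\ell d/\log K)}\enspace,
\]
provided that $\ell\Delta^4=o(d\log K)$. In small dimension, a spectral procedure running in time $K^{O(\ell)}$ attains this exponent. The lower bound rests on an orthogonal family whose moments factorize exactly. This reduces the problem to the inversion of one formal power series, and avoids the polylogarithmic loss per edge of previous arguments.
\end{abstract}

\section{Introduction}

When a mixture has many groups, efficient clustering procedures seem to need far more data than exhaustive search does. The evidence for this comes from settings where the dimension $d$ is a power of the number $K$ of groups, or at least a large power of $\log K$. Yet $O(\log K)$ dimensions are enough to accommodate $K$ well-separated centers of nearly minimal norm. This paper deals with the range of dimensions in between.

\subsection{Mixtures with many groups}

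We observe independent vectors $Y_1,\ldots,Y_n$ in dimension $d$. The mean of each one is an unknown center, chosen among about $K$ possibilities. In a \emph{Gaussian mixture} the noise is standard normal. In a \emph{Bernoulli mixture} the coordinates are independent signs, given the center. Write $\Delta_*$ for the smallest distance between two centers. If running time is ignored, a Gaussian mixture can be clustered with $\Delta_*^2$ of order $\log K$ and $n$ of order $Kd$, and this order of separation is necessary~\cite{RV17,EGV24}. Comparing pairwise distances is efficient, but it requires $\Delta_*^4\gtrsim d\log n$.

\subsection{Polynomial-time procedures and low-degree barriers}

\paragraph{Low-degree polynomials.} Let $x$ be the indicator that $Y_1$ and $Y_2$ come from the same group. In the framework of Schramm and Wein~\cite{SW22}, one bounds
\[
\Corr_{\leq D}:=\sup\big\{\E[xf(Y)]:\ \deg f\leq D,\ \E[f^2]\leq1\big\}\enspace.
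\]
The best mean squared error in degree $D$ equals $1/K-\Corr^2_{\leq D}$. A bound $\Corr^2_{\leq D}=o(1/K)$ thus says that such polynomials are asymptotically no better than a constant. For $D\gg\log n$, this is taken as evidence, though not proof, that polynomial-time procedures fail; see~\cite{Wein25}.

\paragraph{Polynomial dimension.} Liu and Li~\cite{LL22} cluster Gaussian mixtures in polynomial time at polylogarithmic separation, from a large polynomial number of observations. At such a separation, low-degree polynomials need $n\gtrsim_{\log}dK^2$~\cite{EGV25}, and $n\gtrsim_{\log}K^4$ if $d\geq K$~\cite{CV26a}. For $K=(d+1)^m$, Carpentier and Verzelen~\cite{CV26b} built a Bernoulli mixture from a dual BCH code and proved the bound $n\gtrsim_{\log}K^2d^{3/2}$. They asked whether other centers give harder instances. In~\cite{CV26c}, they showed that Gaussian mixtures with Gaussian centers need $K^3d^{(\lceil p\rceil-p)/2}$ observations when $K=d^{p/2}$. They also treated sign-symmetrized Gaussian centers, which are harder, and conjectured that $K^3d$ is the worst case.

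\paragraph{Small dimension.} These proofs lose a power of $D$ for each edge of the graphs that index the polynomials, and $d$ has to absorb the loss. The bound of~\cite{EGV25} is stated for $d\geq\log^5n$. The signal condition of~\cite{CV26b} forces $d\geq D^{652}\Delta^4$. Assumption~A of~\cite{CV26c} forces $d\geq D^{1600p}$, hence $d\geq e^{\sqrt{\log K}}$. To our knowledge, no exponent larger than $2$ is known in polylogarithmic dimension, and no gap at all is known when, say, $d=\log^2K$. This leaves two questions.
\begin{itemize}
\item \emph{What is the smallest dimension in which the gap is present?}
\item \emph{In such dimensions, what is the exponent of $K$ in the required sample size?}
\end{itemize}

\subsection{Our contribution}

We answer both questions for the model of~\cite{CV26b} with the BCH code replaced by a random code, and for its Gaussian version. For $\Delta^2=C\log K$, with $C$ a large numerical constant, the results are as follows.
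\begin{itemize}
\item If $d=O(\log K)$, exhaustive search runs in polynomial time and needs $O(K\log K)$ observations (Proposition~\ref{prop:search}).
\item If $d/\log K\to\infty$, polynomials of degree $O(\log K)$, and somewhat beyond, fail with $K^{3-\epsilon}$ observations (Theorem~\ref{thm:lower}).
\item If moreover $d\leq K^{o(1/\log\log K)}$, a polynomial-time procedure succeeds with $K^{3+\epsilon}$ observations (Theorem~\ref{thm:upper}).
\end{itemize}
So the exponent jumps from $1$ to $3$ at $d\asymp\log K$. Theorems~\ref{thm:lower} and~\ref{thm:upper} also match for larger separations and larger computational budgets, where the exponent decreases continuously from $3$ to $2$.

The lower bounds follow from one non-asymptotic inequality, Theorem~\ref{thm:main}, which holds in every dimension. It covers polynomials as well as sums of \emph{arbitrary} functions of a few observations. For $K=(d+1)^m$, it raises the Bernoulli bound of~\cite{CV26b} from $K^2d^{3/2}$ to $K^3d$ (Corollary~\ref{cor:poly}).

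The main difficulty is that, for $d$ close to $\log K$, the relevant moment tensors have order close to $\log K$. Losing a factor $D$ per edge would then cost a superpolynomial factor per node. Our proof loses a factor $O(D)$ per node. We expand the conditional law given $x=1$ on an orthogonal family in which the nodes are forced into \emph{distinct} groups. With this constraint, the generating series of the moments of each element is a product over its nodes (Lemma~\ref{lem:product}). Finding the expansion is then a change of variables, and its coefficients are bounded independently of the number of edges (Lemma~\ref{lem:inversion}).

\subsection{Other related works}

\paragraph{Lower bound techniques.} Bounding the correlation through orthogonal functions of the latent variables is the method of~\cite{SW22,SW25}. Wein~\cite{Wein23} used the other components of a random tensor as a source of noise. We take from~\cite{CV26c} the idea of attaching low-degree nodes to centers and high-degree nodes to the noise of the observations. There, the resulting linear system is handled by recursive centering and diagonal dominance; the factorization and the inversion are what is new here. Classes of functions of few observations or few entries were studied for testing problems in~\cite{BBHLS21,Kun25}.

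\paragraph{Procedures.} Our spectral procedure combines the Kikuchi matrices of~\cite{WEM19} with a reweighting that isolates one component, as is common in tensor decomposition~\cite{MSS16}. Proposition~\ref{prop:search} is a standard argument, close to the search step in~\cite{RBO22}. We include it to show that the condition on $d$ is necessary.

\subsection{Organization and notation}

Section~\ref{sec:results} states the results, Section~\ref{sec:procedure} defines the spectral procedure, and Section~\ref{sec:discussion} discusses their scope. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:organization} and~\ref{sec:moments}. The remaining proofs are in the appendix.

We write $[b]=\{1,\ldots,b\}$, $(b)_j=b(b-1)\cdots(b-j+1)$, and $\oplus$ for symmetric difference. For $S\subset[d]$, we set $y^S=\prod_{j\in S}y_j$ and $\langle y,y'\rangle_S=\sum_{j\in S}y_jy'_j$. The operator $\partial^S$ acts on multilinear polynomials by $\partial^Sy^V=y^{V\setminus S}\mathbf 1\{S\subset V\}$. Matrix norms are operator norms. The subscript in $\gtrsim_{\log}$ and $\ll_{\log}$ hides polylogarithmic factors. Finally, $\bar d:=d/\log K$.

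\section{Model and main results}\label{sec:results}

Let $\eta:=\Delta/\sqrt d\in(0,1/2]$. Draw independently and uniformly $\mu_1,\ldots,\mu_K\in\{-1,1\}^d$, labels $k_1,\ldots,k_n\in[K]$ and signs $z_1,\ldots,z_n$. Put $s_i:=z_i\mu_{k_i}$. Given these latent variables, the entries $Y_{ij}$ are independent, with
\[
Y_{ij}\in\{-1,1\}\text{ of mean }\eta s_{ij}\quad\text{(Bernoulli model)},\qquad
Y_{ij}\sim\mathcal N(\eta s_{ij},1)\quad\text{(Gaussian model)}.
\]
All our results hold in both models. As in~\cite{CV26b}, the centers are the $2K$ vectors $\pm\eta\mu_k$, the target is $x:=\mathbf 1\{k_1=k_2\}$, and the partition to be recovered is the one induced by the labels. By Hoeffding's inequality, with probability at least $1-1/K$,
\begin{equation}\label{eq:sep}
\max_{k\neq k'}|\langle\mu_k,\mu_{k'}\rangle|\leq\sqrt{6d\log K}\enspace.
\end{equation}
Hence $\Delta_*^2=(2+o(1))\Delta^2$ whenever $\bar d\to\infty$.

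For integers $1\leq\ell\leq D$, let $\cF_{\ell,D}$ be the linear span of the square-integrable functions that depend only on $Y_1$, $Y_2$ and
\begin{center}
either at most $\ell$ other observations, \quad or at most $D$ other entries of $Y$.
\end{center}
This space contains all polynomials of degree at most $D$, so that
\[
\Corr_{\ell,D}:=\sup\big\{\E[xf]:\ f\in\cF_{\ell,D},\ \E[f^2]\leq1\big\}\ \geq\ \Corr_{\leq D}\enspace.
\]

\begin{theorem}\label{thm:main}
Assume that $K\geq2D+2$. For $\omega>0$, define
\[
\lambda:=\max_{1\leq j\leq d/2}\ \omega^{-2j}\min\Big\{\frac1K,\ \frac n{K^2}\Big(\frac{2\Delta^2}d\Big)^{2j}\Big\}\enspace,\qquad
\rho:=2^{10}D\lambda\exp\Big(\ell d\omega^2+\frac D\ell\Big)\enspace.
\]
If $\rho<1$, then
\[
\Corr_{\ell,D}^2\leq\frac{\exp(16\Delta^4/d)}{(K-1)^2(1-\rho)}\enspace.
\]
\end{theorem}

\paragraph{Small dimension.} We let $K\to\infty$, with $n,d,\Delta,\ell$ depending on $K$, and we set $D:=\lceil\ell\log K\rceil$. The space $\cF_{\ell,D}$ then serves as a proxy for running time $K^{O(\ell)}$. Assume that
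\begin{equation}\tag{$\mathcal H$}\label{eq:H}
\Delta^2\geq\log K\enspace,\qquad\ell\Delta^4=o(d\log K)\enspace,\qquad\ell=K^{o(1)}\enspace.
\end{equation}
For bounded $\ell$, the second condition only excludes the regime where pairwise distances succeed. If moreover $\Delta^2\asymp\log K$, it just says that $\bar d\to\infty$. In general, \eqref{eq:H} implies $\ell=o(\bar d)$ and $\eta\to0$. It also implies that
\[
\alpha:=1+\frac{2\log(d/\Delta^2)}{\log(\ell\bar d)}
\]
lies in $[2,3]$ for large $K$.

\begin{theorem}\label{thm:lower}
Fix $\epsilon>0$. Under~\eqref{eq:H}, if $n\leq K^{\alpha-\epsilon}$, then $\Corr^2_{\ell,D}\leq K^{-2+o(1)}$.
\end{theorem}

The next two results show that neither the exponent $\alpha$ nor the condition $\bar d\to\infty$ can be improved for this model. In both, $C$ is a large numerical constant.

\begin{theorem}\label{thm:upper}
Fix $\epsilon>0$. Assume~\eqref{eq:H}, $\Delta^2\geq C\log K$ and $\log d\,\log D=o(\log K)$. If $K^{\alpha+\epsilon}\leq n\leq K^4$, the procedure of Section~\ref{sec:procedure} runs in time $K^{O(\ell)}$ and recovers the partition exactly with probability $1-o(1)$.
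\end{theorem}

\begin{proposition}\label{prop:search}
If $C\log K\leq\Delta^2\leq d/4$ and $CKd\leq n\leq K^4$, the partition can be recovered exactly with probability $1-o(1)$ in time $2^dn^{O(1)}$.
\end{proposition}

For example, take $d=\log^aK$ with $a>1$, $\Delta^2=C\log^bK$ with $1\leq b<(a+1)/2$, and $\ell$ bounded. The critical exponent is then $1+2(a-b)/(a-1)$, whereas the statistical exponent is $1$.

\paragraph{Polynomial dimension.} Theorem~\ref{thm:main} also applies in the original setting of~\cite{CV26b}.

\begin{corollary}\label{cor:poly}
Let $m\geq1$ and $d,D\geq2$ be integers. If
\[
K\geq2^{13}D^2(dD)^m\enspace,\qquad\Delta^4\leq\frac d{4D}\enspace,\qquad n\leq\frac{K^2}{2^{13}D^2}\Big(\frac d{4D\Delta^4}\Big)^{m+1}\enspace,
\]
then $\Corr^2_{D,D}\leq e^{4/D}(1-1/D)^{-1}(K-1)^{-2}$.
\end{corollary}

When $K=(d+1)^m$, use this instance on $\lfloor d/(2^{13}D^3)\rfloor$ coordinates and give mean zero to the others. Averaging $f$ over the extra coordinates preserves $\E[xf]$ and does not increase $\E[f^2]$, so they do not help. For fixed $m$ and polylogarithmic $D$, clustering is therefore low-degree hard as long as
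\[
\Delta^2\ll_{\log}\min\big\{(K^3d/n)^{1/(2m+2)},\ \sqrt d\big\}\enspace.
\]
This is the condition of~\cite{CV26b} with $K^3d$ in place of $K^2d^{3/2}$. It is a Bernoulli counterpart of the symmetrized Gaussian example of~\cite{CV26c}.

\section{Definition of the spectral procedure}\label{sec:procedure}

In the Gaussian model, first replace each entry by its sign. This gives the Bernoulli model with a new $\Delta$ in $[\Delta/2,\Delta]$, which changes $\alpha$ by $o(1)$. So it is enough to consider the Bernoulli model, both here and in Proposition~\ref{prop:search}. The parameters $K$ and $\Delta$ are assumed known. We describe the test for the pair $(1,2)$; the procedure applies it to every pair.

Split $[d]$ into two blocks $I_1,I_2$ of size $d_0:=\lfloor d/4\rfloor$ and a remainder $J$. Set
\[
t:=\Big\lceil\frac{\log K}{\log(\ell\bar d)}\Big\rceil\enspace,\qquad q:=2\lceil\log D\rceil\enspace.
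\]
For $y\in\{-1,1\}^d$, let $\mathbf K(y)$ be the matrix indexed by the subsets of $J$ of size $\ell t$, with entries
\[
\mathbf K(y)_{S,S'}:=y^{S\oplus S'}\,\mathbf 1\{|S\oplus S'|=2t\}\enspace.
\]
Each row has $\Gamma:=\binom{\ell t}t\binom{|J|-\ell t}t$ nonzero entries. Let $Q_q$ be the Krawtchouk polynomial of degree $q$, defined by $Q_q(\sum_jy_j)=q!\sum_{|V|=q}y^V$ for $y\in\{-1,1\}^{d_0}$. Define
\[
w_i:=Q_q\big(\langle Y_i,Y_1\rangle_{I_1}\big)\,Q_q\big(\langle Y_i,Y_2\rangle_{I_2}\big)\enspace,\qquad
\mathbf T:=\sum_{i\geq3}w_i\mathbf K(Y_i)\enspace,\qquad
\theta:=\frac nK(0.9\eta^2d_0)^{2q}\eta^{2t}\enspace.
\]
We declare that $k_1=k_2$ if $\|\mathbf T\|\geq\theta\Gamma/2$.

\paragraph{Intuition.} The weights favor a group only if it contains both $Y_1$ and $Y_2$. One center contributes a matrix of norm $\Gamma$, while the others create fluctuations of order $\sqrt{K\Gamma}$. So we need $\Gamma\approx(\ell\bar d)^t\geq K$, which determines $t$. Next, the $n/K$ observations of a group must resolve moments of size $\eta^{2t}$. This requires $n\geq K\eta^{-4t}\approx K^\alpha$.

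\section{Discussion}\label{sec:discussion}

\paragraph{The class of estimators.} In small dimension, an efficient procedure may well apply a high-degree function to each observation, as kernel methods do. A bound on the total degree alone would not account for this. This is why $\cF_{\ell,D}$ also contains all functions of $\ell$ observations. Like other low-degree results, Theorem~\ref{thm:lower} is unconditional for this class but does not rule out all algorithms.

\paragraph{Other centers.} Theorem~\ref{thm:upper} uses the randomness of the centers. It shows that our analysis of this instance is sharp. We do not address whether another configuration has an exponent above $3$ in small dimension when $\Delta^2\asymp\log K$.

\paragraph{The critical window.} Theorem~\ref{thm:main} remains informative when $\bar d$ is a large constant. In this window, the sample size and the running time are both powers of $K$. We leave open the exact trade-off between the two exponents.

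\section{Proof organization for Theorem~\ref{thm:main}}\label{sec:organization}

We construct a random variable $L$, depending on $Y$ and on the latent variables, such that
\begin{equation}\label{eq:dual}
\E[f\mid x=1]=\E[fL]\qquad\text{for all }f\in\cF_{\ell,D}\enspace.
\end{equation}
Since $\mathbb P[x=1]=1/K$, the Cauchy--Schwarz inequality then gives $\Corr^2_{\ell,D}\leq\E[L^2]/K^2$.

\subsection{Templates and an orthogonal family}

Let $\varphi_\pm$ be the density or mass function of $Y_{ij}$ given $s_{ij}=\pm1$, and define
\[
h_{ij}:=\frac{\varphi_+(Y_{ij})-\varphi_-(Y_{ij})}{2\varphi_{s_{ij}}(Y_{ij})}\enspace.
\]
Given the latent variables, the $h_{ij}$ are independent and centered. Their conditional variance is a constant $\sigma^2$, equal to $\eta^2/(1-\eta^2)$ in the Bernoulli model and to $(e^{4\eta^2}-1)/4$ in the Gaussian model. As $\eta\leq1/2$, we have $\sigma^2\leq2\Delta^2/d$ in both cases.

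For a nonempty set $U\subset[d]$ of even size, let
\begin{equation}\label{eq:v}
v_U:=\min\Big\{\frac1K,\ \frac{n\sigma^{2|U|}}{K^2}\Big\}\leq\lambda\omega^{|U|}\enspace.
\end{equation}
We say that $U$ is of \emph{center type} if $v_U=1/K$, and of \emph{observation type} otherwise.

A \emph{template} is an ordered tuple $G=(S,S';U_1,\ldots,U_p)$ of subsets of $[d]$ of even size, with $p\geq0$ and all $U_r$ nonempty. One may view it as a bipartite graph in which $p+2$ nodes are joined to coordinates. It is \emph{admissible} if $p\leq\ell$ or $\sum_r|U_r|\leq D$; in both cases $p\leq D$. It is \emph{neutral} if $S\oplus S'\oplus U_1\oplus\cdots\oplus U_p=\emptyset$.

Let $G$ be admissible, and let $O\subset[p]$ index its sets of observation type. A \emph{labeling} $\pi$ consists of an injection from $O$ to $\{3,\ldots,n\}$ and an injection from $[p]\setminus O$ to $[K]$. Let $E_\pi$ be the event that the $p+2$ groups
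\[
k_1,\qquad k_2,\qquad k_{\pi(r)}\ \ (r\in O),\qquad\pi(r)\ \ (r\notin O)
\]
are pairwise distinct. We define
\[
\Psi_{G,\pi}:=\mathbf 1_{E_\pi}\,h_1^S\,h_2^{S'}\prod_{r\in O}h_{\pi(r)}^{U_r}\prod_{r\notin O}\mu_{\pi(r)}^{U_r}\enspace,\qquad
\Psi_G:=c_p\sum_\pi\Psi_{G,\pi}\enspace,\qquad c_p:=\frac{K^2}{(K)_{p+2}}\enspace.
\]

The next lemma is the core of the argument. Its bound does not depend on the sizes of the sets in $G$. It is proved in Section~\ref{sec:moments}.

\begin{lemma}\label{lem:dual}
There are real numbers $u_G$, with $|u_G|\leq16^p\,\mathbf 1\{G\text{ is neutral}\}$, such that $L:=\sum_{G\text{ admissible}}u_G\Psi_G$ satisfies~\eqref{eq:dual}.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: orthogonality.} Conditioning on the latent variables shows that $\E[\Psi_{G,\pi}\Psi_{G',\pi'}]=0$ unless both factors involve the same $h_{ij}$. In that case, the $h_{ij}$ contribute a deterministic power of $\sigma^2$. Conditioning next on the labels, the expectation vanishes unless both factors also involve the same $\mu_{kj}$. Hence $(G',\pi')$ must be one of the $p!$ reorderings of $(G,\pi)$. The expectation is then at most $\sigma^{2|S|+2|S'|}\prod_{r\in O}\sigma^{2|U_r|}$.

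A template has at most $n^{|O|}K^{p-|O|}$ labelings. Since $K\geq2D+2$, we also have $c_p\leq\frac K{K-1}(2/K)^p$. With Lemma~\ref{lem:dual} and $p!\leq D^p$, we obtain
\begin{equation}\label{eq:norm}
\frac{\E[L^2]}{K^2}\leq\frac1{(K-1)^2}\sum_{p=0}^D(2^{10}D)^p\,\mathcal W_p\enspace,\qquad
\mathcal W_p:=\sum_G\sigma^{2|S|+2|S'|}\prod_{r=1}^pv_{U_r}\enspace,
\end{equation}
where the last sum runs over the admissible neutral templates with $p$ sets $U_r$.

\emph{Step 2: counting neutral templates.} In a neutral template, each coordinate lies in an even number of the $p+2$ sets. The elementary symmetric function of order $2j$ of nonnegative numbers with sum $b$ is at most $b^{2j}/(2j)!$. Summing coordinate by coordinate, we get, for every $\omega'>0$,
\[
\sum_{G\text{ neutral}}\sigma^{2|S|+2|S'|}(\omega')^{\sum_r|U_r|}\leq\cosh(2\sigma^2+p\omega')^d\leq\exp\big(4d\sigma^4+dp^2\omega'^2\big)\enspace.
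\]
If $p\leq\ell$, we use~\eqref{eq:v} and this bound with $\omega'=\omega$. If $p>\ell$, admissibility gives $\sum_r|U_r|\leq D$. We may then replace $\omega$ by $\omega'=\omega\ell/p$, at the price of a factor $(p/\ell)^D\leq e^{pD/\ell}$. In both cases,
\[
\mathcal W_p\leq e^{4d\sigma^4}\big(\lambda e^{\ell d\omega^2+D/\ell}\big)^p\enspace.
\]
So the sum in~\eqref{eq:norm} is at most $e^{4d\sigma^4}/(1-\rho)$. We conclude with $4d\sigma^4\leq16\Delta^4/d$. \qed

\section{Moments of the $\Psi_G$ and proof of Lemma~\ref{lem:dual}}\label{sec:moments}

\subsection{Reduction to monomials}

Let $f\in\cF_{\ell,D}$. For $s\in\{-1,1\}^{n\times d}$, let $F(s)$ be the expectation of $f$ when the $Y_{ij}$ are independent with laws $\varphi_{s_{ij}}$. This is well defined for every $s$. Indeed, each summand of $f$ involves at most $D+2\leq K$ rows, and every sign pattern on these rows has positive probability.

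We view $F$ as a multilinear polynomial. Outside the first two rows, each of its monomials involves at most $\ell$ rows or at most $D$ entries. Multiplying $f$ by $h_{ij}$ replaces $\varphi_{s_{ij}}$ by $(\varphi_+-\varphi_-)/2$, which differentiates $F$ with respect to $s_{ij}$. Therefore $\E[f\mid x=1]=\phi_*(F)$ and $\E[f\Psi_G]=\phi_G(F)$, where
\[
\phi_*(F):=\E[F(s)\mid x=1]\enspace,\qquad
\phi_G(F):=c_p\sum_\pi\E\Big[\mathbf 1_{E_\pi}\,\partial_\pi F(s)\prod_{r\notin O}\mu_{\pi(r)}^{U_r}\Big]\enspace.
\]
Here $\partial_\pi$ applies $\partial^S$ to row $1$, $\partial^{S'}$ to row $2$, and $\partial^{U_r}$ to row $\pi(r)$ for each $r\in O$.

Because of the signs $z_i$, these functionals vanish on any monomial with a row of odd degree. For a template $H=(V,V';W_1,\ldots,W_j)$, let $\phi(H)$ be the value of one such functional $\phi$ on
\[
s_1^V\,s_2^{V'}\,s_3^{W_1}\cdots s_{j+2}^{W_j}\enspace,
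\]
computed with $j+2$ observations. This value is unchanged if we permute the rows $i\geq3$. It is also unchanged if we add observations, since a labeling that uses a row absent from the monomial contributes zero. Consequently, \eqref{eq:dual} follows from
\begin{equation}\label{eq:system}
\phi_*(H)=\sum_{G\text{ admissible}}u_G\,\phi_G(H)\qquad\text{for every admissible }H\enspace.
\end{equation}

\subsection{A product formula}

Introduce commuting formal variables $X_V$, $X'_V$ and $\tau_W$, indexed by the subsets of $[d]$ of even size, with $W\neq\emptyset$. The values $\phi(H)$ are encoded in the series
\[
\widehat\phi:=\sum_{j\geq0}\frac{K^j}{j!}\sum_{H=(V,V';W_1,\ldots,W_j)}\phi(H)\,X_VX'_{V'}\tau_{W_1}\cdots\tau_{W_j}\enspace.
\]
Put $X(y):=\sum_VX_Vy^V$, and define $X'(y)$ and $\tau(y)$ in the same way. For $y$ uniform on $\{-1,1\}^d$, define the formal series
\[
Z:=\E_y\big[e^{\tau(y)}\big]\enspace,\qquad\langle g\rangle:=Z^{-1}\,\E_y\big[g(y)e^{\tau(y)}\big]\enspace.
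\]
Let $g_U(y):=y^U$ if $U$ is of center type, and $g_U:=\partial^U\tau$ otherwise. Finally, set
\[
\widetilde X_S:=\langle\partial^SX\rangle\enspace,\qquad\widetilde X'_S:=\langle\partial^SX'\rangle\enspace,\qquad\zeta_U:=\langle g_U\rangle\enspace.
\]

\begin{lemma}\label{lem:product}
We have $\widehat\phi_*=Z^K\langle XX'\rangle$ and, for every admissible $G$,
\[
\widehat\phi_G=Z^K\,\widetilde X_S\,\widetilde X'_{S'}\prod_{r=1}^p\zeta_{U_r}\enspace.
\]
\end{lemma}

\begin{proof}
For fixed $j$, the inner sum in $\widehat\phi$ is the value of $\phi$ on $X(s_1)X'(s_2)\prod_{i=3}^{j+2}\tau(s_i)$. All the sets have even size, so we may replace $s_i$ by $\mu_{k_i}$.

Consider $\phi_G$, and let $a=|O|$. There are $(j)_a$ choices for the restriction of $\pi$ to $O$. Now sum over the rest of $\pi$, and average over the labels of rows $1$, $2$ and $\pi(O)$. On $E_\pi$, this gives $K^{-a-2}$ times a sum over the $(K)_{p+2}$ tuples of distinct groups. Averaging over its label, each of the $j-a$ remaining rows contributes $\bar\tau:=K^{-1}\sum_k\tau(\mu_k)$. Since the $\mu_k$ are exchangeable, all tuples have the same expectation. The inner sum is therefore
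\[
(j)_a\,K^{-a}\,\E\Big[\partial^SX(\mu_1)\,\partial^{S'}X'(\mu_2)\prod_{r=1}^pg_{U_r}(\mu_{r+2})\ \bar\tau^{\,j-a}\Big]\enspace.
\]
We multiply by $K^j/j!$ and sum over $j$, using
\[
\sum_{j\geq a}\frac{(K\bar\tau)^{j-a}}{(j-a)!}=\prod_{k=1}^Ke^{\tau(\mu_k)}\enspace.
\]
The formula for $\widehat\phi_G$ follows from the independence of the $\mu_k$. In the same way, $\widehat\phi_*=\E[X(\mu_1)X'(\mu_1)\prod_ke^{\tau(\mu_k)}]=Z^K\langle XX'\rangle$.
\end{proof}

\subsection{Inversion of the change of variables}

\begin{lemma}\label{lem:inversion}
There are real numbers $u_G$, indexed by all templates, such that $|u_G|\leq16^p\,\mathbf 1\{G\text{ is neutral}\}$ and
\begin{equation}\label{eq:expansion}
\langle XX'\rangle=\sum_Gu_G\,\widetilde X_S\,\widetilde X'_{S'}\prod_{r=1}^p\zeta_{U_r}\enspace.
\end{equation}
\end{lemma}

\begin{proof}
We use Cauchy's method of majorants. For a series $g$, let $|g|$ be the series whose coefficients are the absolute values of those of $g$. Write $\preceq$ for coefficientwise inequality. The \emph{charge} of a monomial is the symmetric difference of the indices of its variables, counted with multiplicity. A series has charge $V$ if all its monomials do.

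\emph{Step 1: the moments $M_V:=\langle y^V\rangle$.} Let $T:=\sum_W\tau_W$. The series $\E_y[y^Ve^{\tau(y)}]$ is exactly the part of $e^T$ of charge $V$. So these series have nonnegative coefficients, and their sum over $V$ is $e^T\preceq1/(1-T)$. Moreover $Z$ has no linear term, so that $Z-1\preceq T^2/(1-T)$ and $|1/Z|\preceq(1-T)/(1-T-T^2)$. It follows that $\sum_V|M_V|\preceq1/(1-T-T^2)$.

The series $M_V$ has charge $V$, and $M_\emptyset=1$. For $V\neq\emptyset$, it equals $\tau_V$ plus terms of order at least two. The coefficient of $T^j$ in $1/(1-T-T^2)$ is a Fibonacci number, at most $2^{j-1}$ for $j\geq1$. Hence
\begin{equation}\label{eq:M}
\sum_{V\neq\emptyset}|M_V|\preceq\mathsf m(T):=\frac T{1-2T}\enspace.
\end{equation}

\emph{Step 2: $\tau$ as a function of $\zeta$.} Write $\zeta_U=\tau_U+R_U(\tau)$. Then
\[
R_U=M_U-\tau_U\quad\text{(center type)}\enspace,\qquad R_U=\sum_{W\supsetneq U}\tau_WM_{W\setminus U}\quad\text{(observation type)}\enspace.
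\]
In both cases, $R_U$ has charge $U$ and order at least two. The pair $(W,W\setminus U)$ determines $U$, so \eqref{eq:M} gives
\[
\sum_U|R_U|\preceq(\mathsf m(T)-T)+T\,\mathsf m(T)=\frac{3T^2}{1-2T}=:\mathsf r(T)\enspace.
\]
The map $\tau\mapsto\zeta$ is tangent to the identity. Its formal inverse is the limit of the iteration $\tau\leftarrow\zeta-R(\tau)$ started at $0$. By induction along this iteration, $\tau_U(\zeta)$ has charge $U$, and
\[
\sum_U|\tau_U(\zeta)|\preceq\psi(\Sigma)\enspace,\qquad\Sigma:=\sum_U\zeta_U\enspace,
\]
where the univariate series $\psi(w)$ is the limit of the iteration $\psi\leftarrow w+\mathsf r(\psi)$ started at $0$. All the iterates have nonnegative coefficients, and $1/16+\mathsf r(1/10)=1/10$. Therefore $\psi(1/16)\leq1/10$.

\emph{Step 3: $X$ as a function of $\widetilde X$ and $\zeta$.} We have $X_S=\widetilde X_S-\sum_{W\supsetneq S}X_WM_{W\setminus S}$. By descending induction on $|S|$, this expresses $X_S$ as a series of charge $S$ in $(\widetilde X,\zeta)$, which is linear in $\widetilde X$. Summing over $S$ and using~\eqref{eq:M}, we get
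\[
\sum_S|X_S|\preceq\frac{\sum_S\widetilde X_S}{1-\mathsf m(\psi(\Sigma))}\enspace.
\]
The same holds for $X'$.

\emph{Step 4: conclusion.} In the new variables, $\langle XX'\rangle=\sum_{V,V'}X_VX'_{V'}M_{V\oplus V'}$ has charge $\emptyset$, and
\[
|\langle XX'\rangle|\preceq\Big(\sum_S\widetilde X_S\Big)\Big(\sum_{S'}\widetilde X'_{S'}\Big)\chi(\Sigma)\enspace,\qquad
\chi:=\frac{1+\mathsf m\circ\psi}{(1-\mathsf m\circ\psi)^2}\enspace.
\]
The coefficients $\chi_p$ of $\chi$ are nonnegative, and $\chi_0=1$. As $\mathsf m(1/10)=1/8$, we have $\chi(1/16)\leq72/49<2$. Thus $\chi_p\leq16^p$ for every $p$.

Define $u_G$ by sharing the coefficient of each monomial equally among the orderings of its factors $\zeta_U$. Since $\Sigma^p$ is the sum of all ordered products of $p$ such factors, $|u_G|\leq\chi_p$. Finally, charge $\emptyset$ means that $G$ is neutral.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
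Multiply~\eqref{eq:expansion} by $Z^K$ and expand in the original variables. The series $\zeta_U$ has charge $U$. So each of its monomials contains at least one variable $\tau_W$, and the sizes of its indices add up to at least $|U|$. A non-admissible $G$ therefore only produces monomials with more than $\ell$ factors $\tau_W$, of total size larger than $D$. None of these corresponds to an admissible $H$. By Lemma~\ref{lem:product}, comparing the coefficients of the admissible monomials gives~\eqref{eq:system}.
\end{proof}

\appendix

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:poly}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b:=\lceil10/\epsilon\rceil$. For large $K$, we have $b\ell\leq D$ and $K\geq2D+2$. Since $\cF_{\ell,D}\subset\cF_{b\ell,D}$, we may apply Theorem~\ref{thm:main} with $b\ell$ in place of $\ell$. Choose $\omega^2:=1/(b^2\ell\bar d)$. The exponential factor in $\rho$ is then at most $K^{3/b}$.

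Define $\gamma$ by $(2\Delta^2/d)^\gamma=\omega$. The first two conditions of~\eqref{eq:H} give respectively $\gamma\geq1/2$ and, for large $K$, $\gamma\leq1$. As $\ell\bar d\to\infty$, we also have $1/\gamma=\alpha-1+o(1)$. Bounding the minimum in $\lambda$ by the geometric mean with weights $1-\gamma$ and $\gamma$, we get, for large $K$,
\[
\lambda\leq K^{\gamma-1}\Big(\frac n{K^2}\Big)^\gamma=\Big(\frac n{K^{1+1/\gamma}}\Big)^\gamma\leq K^{-\epsilon/3}\enspace.
\]
Since $D=K^{o(1)}$ and $3/b\leq0.3\epsilon$, it follows that $\rho\to0$. Finally, $\exp(16\Delta^4/d)=K^{o(1)}$ by~\eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Apply Theorem~\ref{thm:main} with $\ell=D$ and $\omega^2=1/(dD)$, so that $\rho\leq2^{13}D\lambda$. In $\lambda$, use the first term of the minimum for $j\leq m$ and the second for $j>m$. Since $4D\Delta^4\leq d$,
\[
\lambda\leq\max\Big\{\frac{(dD)^m}K,\ \frac n{K^2}\Big(\frac{4D\Delta^4}d\Big)^{m+1}\Big\}\leq\frac1{2^{13}D^2}\enspace.
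\]
Hence $\rho\leq1/D$, and $16\Delta^4/d\leq4/D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Throughout, $K$ is large. As $n\leq K^4$, it suffices to show that the test for the pair $(1,2)$ errs with probability $O(K^{-9})$. Call a group $k$ \emph{shared} if $k=k_1=k_2$.

\emph{Step 1: sizes.} The assumptions give $d=K^{o(1)}$, $t=o(\log K)$, $\ell t=o(d)$ and $(\ell\bar d)^t=K^{1+o(1)}$. Hence
\begin{equation}\label{eq:sizes}
\Gamma\geq\ell^t\Big(\frac d{4t}\Big)^t\geq(\ell\bar d)^t\geq K\enspace,\qquad
\eta^{-4t}=(\ell\bar d)^{(\alpha-1)t}=K^{\alpha-1+o(1)}\enspace.
\end{equation}
Since $d/t\leq\bar d\log(\ell\bar d)$, the dimension $N$ of $\mathbf T$ satisfies $N\leq(ed/t)^{\ell t}\leq K^{2\ell}\leq e^{2D}$. This gives the running time.

\emph{Step 2: the weights.} Expanding $(\sum_jy_j)\sum_{|V|=r}y^V$ gives the recurrence
\[
Q_{r+1}(u)=uQ_r(u)-r(d_0-r+1)Q_{r-1}(u)\enspace.
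\]
So $Q_q$ is the characteristic polynomial of a symmetric tridiagonal matrix with zero diagonal and entries at most $\sqrt{qd_0}$. It is monic, and its roots are real with modulus at most $2\sqrt{qd_0}$. This is at most $\eta d_0/20$, because $q=o(\log K)$ and $\eta^2d_0\geq\Delta^2/5$.

For $k\neq k_a$, the variable $\langle\mu_k,Y_a\rangle_{I_a}$ is a sum of $d_0$ independent uniform signs. By Hoeffding's inequality, outside an event of probability $4Ke^{-\Delta^2/4000}\leq K^{-9}$,
\[
\big|\langle\mu_k,Y_a\rangle_{I_a}-z_a\eta d_0\mathbf 1\{k=k_a\}\big|\leq\eta d_0/20\qquad\text{for all }k\in[K],\ a\in\{1,2\}\enspace.
\]
Recall that $q$ is even, and define $\bar w_k:=\eta^{2q}\,Q_q(\langle\mu_k,Y_1\rangle_{I_1})\,Q_q(\langle\mu_k,Y_2\rangle_{I_2})$. Factoring $Q_q$ over its roots, we get $\bar w_k\geq(0.9\eta^2d_0)^{2q}$ if $k$ is shared. Otherwise,
\[
|\bar w_k|\leq0.11^q(\eta^2d_0)^{2q}\leq D^{-2}(0.9\eta^2d_0)^{2q}\enspace.
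\]

\emph{Step 3: the contribution of each group.} Write $Y_{ij}=s_{ij}\xi_{ij}$, where the $\xi_{ij}$ are i.i.d.\ signs of mean $\eta$, independent of the latent variables. Then
\[
\mathbf T=\sum_{k=1}^K\Lambda_kB_k\Lambda_k\enspace,\qquad\Lambda_k:=\mathrm{diag}\big((\mu_k^S)_S\big)\enspace,
\]
where $(B_k)_{S,S'}=b_{k,S\oplus S'}\mathbf 1\{|S\oplus S'|=2t\}$ and $b_{k,U}:=\sum_{i\geq3:\,k_i=k}w_i\xi_i^U$. By Chernoff's bound, with probability at least $1-K^{-9}$, the number $n_k$ of terms in this sum lies in $[0.9n/K,1.1n/K]$ for every $k$.

Condition on the latent variables and on $Y_1,Y_2$. The terms of $b_{k,U}$ are then independent, with mean $\bar w_k\eta^{2t}$ and modulus at most $d_0^{2q}$. By Hoeffding's inequality, outside an event of probability $2K2^de^{-2d}\leq K^{-9}$, we have for all $k$ and $U$
\[
|b_{k,U}-n_k\bar w_k\eta^{2t}|\leq d_0^{2q}\sqrt{4n_kd}\leq\theta/D^2\enspace.
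\]
The last inequality holds because the squared ratio of its two sides is at most
\[
5dD^4(0.9\eta^2)^{-4q}\,\frac{K\eta^{-4t}}n\leq K^{-\epsilon+o(1)}\enspace,
\]
by~\eqref{eq:sizes}, $\eta^{-2}\leq d$ and $q\log d=o(\log K)$. Together with Step~2, this yields, for all $U$,
\begin{equation}\label{eq:entries}
b_{k,U}\geq0.8\theta\quad\text{if $k$ is shared}\enspace,\qquad|b_{k,U}|\leq3\theta/D^2\quad\text{otherwise}\enspace.
\end{equation}
Testing $B_k$ against the constant vector shows that a shared group has $\|\Lambda_kB_k\Lambda_k\|\geq0.8\theta\Gamma$.

\emph{Step 4: the other groups.} The labels and the $B_k$ are independent of the restrictions of the $\mu_k$ to $J$. Condition on the former, and assume~\eqref{eq:entries}. For the groups that are not shared, the matrices $\Lambda_kB_k\Lambda_k$ are independent and symmetric. They are centered, since $B_k$ has zero diagonal, and their norms are at most $R:=3\theta\Gamma/D^2$. The expectation of $(\Lambda_kB_k\Lambda_k)^2$ is the diagonal part of $B_k^2$, whose entries are at most $R^2/\Gamma$. As $K\leq\Gamma$, the sum of these expectations has norm $v\leq R^2$.

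By the matrix Bernstein inequality~\cite[Theorem~1.4]{Tropp12}, a sum of such matrices has norm at least $u$ with probability at most $2N\exp(-u^2/(2v+2Ru/3))$. For $u=\theta\Gamma/4$, this is at most $2\exp(2D-D^2/12)\leq K^{-9}$. Outside the events excluded so far, $\|\mathbf T\|\leq\theta\Gamma/4$ if $k_1\neq k_2$, and $\|\mathbf T\|\geq0.55\,\theta\Gamma$ if $k_1=k_2$. \qed

\section{Proof of Proposition~\ref{prop:search}}

Call $|\langle y,y'\rangle|/d$ the \emph{overlap} of two sign vectors. We condition on centers satisfying~\eqref{eq:sep}. Since $d\geq4C\log K$, their pairwise overlaps are at most $0.1$. It again suffices to test the pair $(1,2)$ with error probability $O(K^{-9})$. For a fixed $y\in\{-1,1\}^d$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\mathbb P\big[|\langle Y_i,y\rangle-\eta\langle s_i,y\rangle|>0.05\eta d\big]\leq2e^{-\Delta^2/800}\leq K^{-20}\enspace.
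\end{equation}

List all $y\in\{-1,1\}^d$ such that $|\langle Y_i,y\rangle|\geq0.95\eta d$ for at least $n/(2K)$ indices $i\geq3$. By~\eqref{eq:hoeff} and Chernoff's bound for the group sizes, every $\mu_k$ is listed with probability $1-O(K^{-9})$. A vector whose overlap with every $\mu_k$ is below $0.9$ is listed with probability at most $(2eK^{-19})^{n/(2K)}\leq e^{-2d}$. So, outside an event of probability $e^{-d}\leq K^{-9}$, each listed vector has overlap at least $0.9$ with some $\mu_k$.

Replacing such a vector by this $\mu_k$ changes any overlap by at most $0.1$. Two listed vectors thus have overlap at least $0.8$ if they correspond to the same $k$, and at most $0.3$ otherwise. A greedily chosen maximal sublist with pairwise overlaps at most $1/2$ therefore contains exactly one vector $y_k$ for each $k$.

This sublist is independent of $(Y_1,Y_2)$. By~\eqref{eq:hoeff}, with probability at least $1-2K^{-19}$, for $a\in\{1,2\}$, the quantity $|\langle Y_a,y_k\rangle|$ is at least $0.85\eta d$ for $k=k_a$ and at most $0.25\eta d$ for the other $k$. We declare that $k_1=k_2$ when the two maximizers coincide. \qed

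\end{document}
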